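# Exact Non-Asymptotic Limits of Deep Binary Classifiers Trained with Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep classifiers are used everywhere, yet the testing error of the classifier that training returns is rarely known. For biasless feedforward neural networks (FNNs) trained with hinge loss on a scalar signal in Gaussian noise, Getu, Kaddoum, and Bennis stated an asymptotic error bound of 1/2 and asked for a non-asymptotic theory. We determine the error exactly. The result covers SGD, SGD with momentum, RMSProp, and Adam, with a fixed mini-batch size and all layers trained from the standard He initialization. At depth $K$, a width $m$ of order $K^4\ln^3K$ suffices. For binary phase shift keying, the trained network equals the optimum detector with high probability, with either a linear or a Tanh output. With a linear output, fixed depth, and $N$ training samples, the expected excess error is $\exp(-\Theta(\min\{m,N\}))$. Conversely, below a width of order $K/\ln K$, no polynomial training budget improves appreciably on a coin toss. We also give data on which the trained network has error close to one, so the bound 1/2 needs an assumption on the data.

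**Index Terms.** Deep learning, hinge loss, Adam, testing error, fundamental limits.

## 1 Introduction

### 1.1 Related Works

The theory of deep learning (DL) asks what networks can represent, what training finds, and how the result performs on unseen data. For hinge loss, the authors of [2] analyze stochastic gradient descent (SGD) with one hidden layer and linearly separable data. The authors of [3] derive rates for deep networks, assuming that an empirical risk minimizer is found. The authors of [1] study deep FNNs with rectified linear unit (ReLU) activation under four practical optimizers. Their Theorems 1 and 2 state that the misclassification probability is at most 1/2 in the limit where the norm of the penultimate layer's output diverges.

A second line of work follows gradient methods near a Gaussian initialization [4], [5]. For logistic loss and data separated by the neural tangent features with margin $\gamma$, the authors of [6] need a width of order $K^{22}/\gamma^8$, up to logarithms. The authors of [7] reduce this to $K^{16}/\gamma^8$ for optimization. Since $\gamma=O(\sqrt K)$, the latter is never below order $K^{12}$. Regression rates at polynomial width appear in [8].

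The closest result on overlapping classes is [9]. It treats high-dimensional Gaussian mixtures, leaky ReLU networks of fixed depth, and SGD on logistic loss. It reaches a prescribed error when the class separation exceeds the optimal one by a constant factor. Exponential convergence of the testing error is known for kernel SGD when the label posterior stays away from 1/2 [10], [11]. The Gaussian channel does not meet that condition.

Adaptive optimizers add a difficulty. With fixed hyperparameters, Adam can fail on convex problems [12], although it approaches stationary points of smooth objectives when its second-moment memory is long [13], [14]. Depth adds another. Narrow ReLU networks can be dead at initialization [15], [16], and narrow linear networks need a training time exponential in their depth [17], [18].

### 1.2 Motivation and Context

A bound of 1/2 does not distinguish a trained classifier from a coin, and [1, Sec. 6] leaves the non-asymptotic limits of its two architectures open. The works above do not settle that question. They allow more general inputs, but here the classes overlap, the loss and the network are nonsmooth, the depth is arbitrary, and the optimizer may be adaptive. To our knowledge, no earlier work gives the exact error of a deep classifier trained under these conditions.

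### 1.3 Contributions

We work in the model of [1], with a bounded signal.

1. We give the exact testing error of a trained deep ReLU FNN at finite width, sample size, and training time, for all four optimizers (Theorem 1).
2. We prove that an FNN with ReLU and Tanh activation learns the optimum detector for antipodal signals (Theorem 2).
3. We prove converses in depth, width, and sample size (Theorems 3 and 4). At fixed depth, the last two match Theorem 1 up to constants in the exponent.
4. We show that the trained error can be arbitrarily close to one.

Section 2 describes the system, and Section 3 poses the problems. Section 4 states the limits, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

*Notation.* We write $\rho(x)=\max(x,0)$, $\mathbb I\{\cdot\}$ for an indicator, and $\mathcal Q$ for the standard Gaussian tail. A sign $s\in\{+,-\}$ is identified with $\pm1$. The norm $\|\cdot\|$ is Euclidean for vectors and for the collection of all weights, and spectral for a single matrix. Positive constants $c,C$ may change between lines and depend only on the training distribution and the momentum parameter $\beta_1$. Subscripts show further dependence. A *Gaussian pair* consists of two jointly Gaussian $\mathcal N(0,1)$ variables. We use standard net bounds, Gaussian concentration, and the Bernstein, Efron–Stein, and McDiarmid inequalities [23], [24].

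## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (Networks).** Let $K\ge3$ and $m\ge2$; in [1], $m=2H$. A biasless ReLU FNN is
$$\Phi(x)=\mathbf W_K\,\rho(\mathbf W_{K-1}\cdots\rho(\mathbf W_1x)),\qquad x\in\mathbb R,$$
where $\mathbf W_1\in\mathbb R^{m\times1}$, $\mathbf W_K\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$. The FNN with ReLU and Tanh activation is $\tanh\Phi$. The *He* and *LeCun* initializers draw independent centered Gaussian weights of variance $2/\text{fan-in}$ and $1/\text{fan-in}$, respectively.

The hinge loss equals $1-\psi(y\Phi(x))$, where $\psi(u)=\min(u,1)$ for the first network and $\psi(u)=\tanh u$ for the second. Back-propagation uses $\rho'(0)=1$ and, in the first case, $\psi'(1)=0$.

**Definition 2 (Optimizers).** Let $g_t$ be the back-propagated mini-batch gradient at iteration $t\ge0$. Starting from zero, set entrywise
$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2 .$$
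SGD ($\beta_1=0$) and SGD with momentum ($0<\beta_1<1$) subtract $\alpha M_t$ from the weights. The two *adaptive* optimizers subtract $\alpha\hat M_t/(\sqrt{\hat v_t}+\epsilon)$, where $\epsilon>0$ and $0\le\beta_1\le\beta_2<1$. Adam [22] uses $\hat M_t=M_t/(1-\beta_1^{t+1})$ and $\hat v_t=v_t/(1-\beta_2^{t+1})$. RMSProp has $\beta_1=0$. Except for Adam, $\hat M_t=M_t$ and $\hat v_t=v_t$.

We normalize the hyperparameters as follows.

| Optimizer | Offset $\bar\epsilon$ | Learning rate $\eta$ | Memory $T_0$ |
|---|---|---|---|
| SGD, SGD with momentum | $\infty$ | $\alpha Km$ | $1$ |
| RMSProp, Adam | $\epsilon\sqrt m$ | $\alpha Km^{3/2}/(1+\bar\epsilon)$ | $\ln(2+1/\bar\epsilon)/(1-\beta_2)^2$ |

The *training budget* of $T$ iterations is $\Lambda=\eta T$.

### 2.2 System Setup

The training set consists of $N$ independent copies of $(x,y)$, where $y$ is uniform on $\{-1,1\}$ and
$$x=\nu+\sigma w,\qquad w\sim\mathcal N(0,1),\quad\sigma>0. \tag{1}$$
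The noise $w$ is independent of $(\nu,y)$. The signal $\nu$ is bounded, and its distribution under each hypothesis is otherwise arbitrary. We call the signal *antipodal* if $\nu=yA$ with $A$ independent of $y$.

Each epoch partitions the training set into mini-batches of size $B$, where $B$ divides $N$. The partitions and their order are independent of the data values and the initialization. This includes cyclic passes, random reshuffling, and full-batch training.

## 3 Problem Formulation

### 3.1 Problems for ReLU FNN-Based Binary Classifiers

The error of the trained network is $P_e=\mathbb P(y\Phi^{(T)}(x)\le0)$, where the probability is over a fresh testing pair. Thus $P_e$ is a random variable determined by the training run. The testing distribution has the form (1), and may differ from the training distribution.

**Lemma 1.** Put $a_s=\Phi(s)$ and $\mathbf a=(a_+,a_-)$. For any weights and either architecture,
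$$P_e=\sum_s\mathbb P(sx>0,\ ya_s\le0). \tag{2}$$

*Proof.* Positive homogeneity gives $\Phi(x)=|x|a_s$ when $sx>0$. Also, $\tanh$ preserves signs, and $x\ne0$ almost surely. ∎

The task is therefore to determine two signs from the training dynamics.

**Problem 1.** Find $P_e$ for a trained ReLU FNN with finite $K,m,N,T$.

**Problem 2.** Find how much width and data successful training requires.

### 3.2 Problem for FNNs with ReLU and Tanh Activation

**Problem 3.** Decide whether training finds the optimum detector when the output saturates, so that the gradient can be small at a badly misclassified point.

## 4 Non-Asymptotic Testing Performance Limits

### 4.1 Limits of Classifiers Based on Deep ReLU FNNs

Under the training distribution, define $\mu_s=\mathbb E[y\,\rho(sx)]$.

**Theorem 1.** Suppose $\mu_+\mu_-\ne0$. There are $c,C>0$, depending only on the training distribution and $\beta_1$, such that the following holds. Train a He-initialized ReLU FNN with hinge loss and any of the four optimizers. Assume
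$$\eta\le\frac c{T_0},\qquad 1\le\Lambda\le\frac{c\sqrt m}{K^2(\ln K)^{3/2}}, \tag{3}$$
and, for the adaptive optimizers only,
$$(1-\beta_2)/B\le c. \tag{4}$$
Then, with probability at least
$$1-C\exp(-c\Lambda^2)-C\Lambda\exp\big(-c\min\{N,B/\eta\}\big),$$
the last iterate satisfies $\operatorname{sgn}a_s=\operatorname{sgn}\mu_s$ for both $s$. Hence, for every testing distribution,
$$P_e=\sum_s\mathbb P(sx>0,\ y\ne\operatorname{sgn}\mu_s). \tag{5}$$
On the same event, the penultimate layer's output has norm at least $\sqrt m\,|x|/2$ for every $x$.

*Proof.* See Appendix C.

**Remark 1.** Equation (5) has no error term. The trained network takes a vote of the labels on each half-line, weighted by $|x|$. At any fixed confidence level, a width of order $K^4\ln^3K$ suffices, with $N$ and $T/T_0$ bounded independently of depth.

**Remark 2.** The batch size need not grow with the confidence, the width, or the training time. SGD and SGD with momentum admit every $B\ge1$. So do RMSProp and Adam once $\beta_2$ exceeds a constant below one. The width condition is uniform in $\epsilon$, so the theorem includes the regime where Adam's updates differ substantially from those of SGD.

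**Remark 3.** LeCun initialization is equivalent to He initialization with the inputs multiplied by $2^{-K/2}$ and $\alpha,\epsilon$ multiplied by absolute constants. Thus (5) also holds for it, with constants that depend on $K$. Theorem 3 shows that this dependence cannot be removed.

### 4.2 Limits of Classifiers Based on FNNs with ReLU and Tanh Activation

**Theorem 2.** Let the training signal be antipodal with $A>0$, and let $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$ such that the following holds. Train a He-initialized FNN with ReLU and Tanh activation with hinge loss and any of the four optimizers. Assume (3) with $c_\delta$ in place of $c$, and $\Lambda\ge C_\delta$. For the adaptive optimizers, assume also $B\ge C_\delta$. Then, with probability at least
$$1-\delta-C_\delta\Lambda\exp\big(-c_\delta\min\{N,B/\eta\}\big),$$
the last iterate implements the Bayes classifier $x\mapsto\operatorname{sgn}x$.

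*Proof.* See Appendix D.

**Remark 4.** Here the population loss has no minimizer, and it can decrease forever while one of the two signs stays wrong. The proof excludes this by a symmetry of the gradients at the inputs $+1$ and $-1$.

### 4.3 Converse Limits for Both Architectures

In this subsection the optimizer, its hyperparameters, $B$, and $T$ are arbitrary.

**Theorem 3.** Put $\vartheta=\exp(-1/(8m))$ for He initialization and $\vartheta=2^{-1/2}$ for LeCun initialization. For all training and testing distributions,
$$\mathbb EP_e\ge\frac12-CK^2m^{3/2}\big[(1+1/\bar\epsilon)\,\Lambda\,\vartheta^K\big]^{1/11}.$$

**Theorem 4.** Let training and testing use the same antipodal signal with $A>0$, and let $P^*=\mathbb E\,\mathcal Q(A/\sigma)$ be the Bayes error. For either initializer,
$$\mathbb EP_e-P^*\ge\max\Big\{4^{-m-1},\ \tfrac12\big(\tfrac12-P^*\big)(2P^*)^N\Big\}.$$

*Proof.* Both theorems are proved in Appendix E.

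**Remark 5.** Suppose $(1+1/\bar\epsilon)\Lambda\le K^p$. Under He initialization, Theorem 3 gives $\mathbb EP_e\ge1/2-o(1)$ as $K\to\infty$ whenever $m\le c_pK/\ln K$. Dead initializations do not explain this, since their probability is at most $2K2^{-m}$. Under LeCun initialization, the same conclusion holds at every polynomial width.

## 5 Worked Examples

### 5.1 Binary Phase Shift Keying

Let $A=\sqrt{\mathcal E_b}$, $\sigma^2=N_0/2$, and $\gamma_b=\mathcal E_b/N_0$, as in [1]. Every antipodal signal satisfies
$$\mu_+=-\mu_-=\tfrac12\mathbb E\big[\rho(A+\sigma w)-\rho(-A-\sigma w)\big]=\tfrac12\mathbb EA. \tag{6}$$
Theorems 1 and 2 therefore give $P_e=\mathcal Q(\sqrt{2\gamma_b})$ at every testing signal-to-noise ratio. The same holds after training on a finite mixture of such ratios.

**Corollary 1.** Consider a He-initialized ReLU FNN trained and tested at $\gamma_b$, with any of the four optimizers, subject to (4) in the adaptive case. For a suitable learning rate and number of iterations,
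$$c\exp\big(-C\min\{m,N\}\big)\le\mathbb EP_e-\mathcal Q(\sqrt{2\gamma_b})\le C\exp\Big(-c\min\Big\{\frac m{K^4\ln^3K},N\Big\}\Big).$$

*Proof.* The lower bound is Theorem 4. For the upper bound, we may assume that the minimum is large. Apply Theorem 1 with $\eta=\min\{c/T_0,1/N\}$ and with $\Lambda^2$ comparable to a small multiple of that minimum. ∎

### 5.2 Training Can Be Worse than a Coin Toss

Let $p\in(0,1)$. Take an antipodal signal with $A=-1$ with probability $1-p$ and $A=2/p$ with probability $p$. Then $\mathbb EA=1+p>0$. By (6) and Theorem 1, training returns $\operatorname{sgn}x$ with probability as close to one as desired. On the training distribution itself, this classifier has
$$P_e\ge(1-p)\,\mathcal Q(-1/\sigma),$$
which approaches one as $p,\sigma\to0$.

The penultimate norm diverges as $m\to\infty$, while this error persists. The norm also diverges at fixed width if the testing signal is multiplied by a growing gain, and then $P_e\to1-p$. In either reading of the limit, the bound 1/2 of [1, Theorem 1] therefore requires an assumption on the data.

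## 6 Conclusions and Research Outlook

We determined the testing error of hinge-loss-trained deep classifiers in the model of [1], for four optimizers and at finite size. For binary phase shift keying with a ReLU FNN of fixed depth, the excess error decays exponentially in width and sample size, and no faster.

The dependence on depth is not settled. With a polynomial budget, the required width lies between orders $K/\ln K$ and $K^4\ln^3K$. Our positive results cap the training budget, and we have not evaluated their constants, so they make no prediction for the particular networks simulated in [1]. Unlimited training, biases, and vector inputs are natural next steps.

## Appendix A: Gradients Near the Initialization

Put $\mathbf V_1=\mathbf W_1/\sqrt m$ and $\mathbf V_k=\mathbf W_k$ for $k\ge2$. Under He initialization, all entries of $\mathbf V$ are independent $\mathcal N(0,2/m)$ variables. For the input $\mathbf h_0=s$ and $1\le k<K$, define
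$$\mathbf z_k=\mathbf V_k\mathbf h_{k-1},\quad \mathbf h_k=\mathbf D_k\mathbf z_k,\quad \mathbf p_k=\mathbf V_{k+1}^\top\mathbf b_{k+1},\quad \mathbf b_k=\mathbf D_k\mathbf p_k. \tag{7}$$
Here $\mathbf b_K=1$, and $\mathbf D_k=\operatorname{diag}(\mathbb I\{\mathbf z_k\ge0\})$ holds the *gates*. With $f=\mathbf V_K\mathbf h_{K-1}$, we have $a_s=\sqrt mf$. The back-propagated gradient of $f$ in $\mathbf V_k$ is $\mathbf b_k\mathbf h_{k-1}^\top$. Let $\mathbf J_{kl}=\mathbf D_k\mathbf V_k\cdots\mathbf D_{l+1}\mathbf V_{l+1}$, with $\mathbf J_{kk}=\mathbf I$. Throughout, $\zeta>0$ is a sufficiently small tolerance.

The first lemma is the sign symmetry used in [19]. It applies to any number of hidden layers. Note that (7) makes sense for arbitrary prescribed gates.

**Lemma 2.** Let $\mathcal E$ be a set of pairs $(\mathbf V,\mathbf D)$ on which no entry of any $\mathbf z_k$ vanishes. Suppose that $\mathcal E$ is invariant under $\mathbf V_k\mapsto\mathbf T_k\mathbf V_k\mathbf T_{k-1}$ for all diagonal sign matrices with $\mathbf T_0=\mathbf T_K=1$. Then $\mathcal E$ has the same probability under the true gates as under independent fair gates that are independent of $\mathbf V$.

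*Proof.* Fix $\mathbf D$. The transformation preserves the law of $\mathbf V$ and sends $\mathbf z_k$ to $\mathbf T_k\mathbf z_k$. Hence all sign patterns of $(\mathbf z_k)$ are equally likely on $\mathcal E$. Exactly one pattern makes $\mathbf D$ the true gates. Sum over $\mathbf D$. ∎

The next proof follows [4], [5] in bounding the number of changed gates and splitting vectors into sparse pieces. We treat the changed gates of all layers as one sparse set, which retains the cancellation between layers.

**Lemma 3.** Fix $s$. Outside an event of probability $C\exp(-c_\zeta m/(K\ln K))$, the following hold.

(a) $\|\mathbf h_k\|^2,\|\mathbf b_k\|^2\in[1/2,3/2]$ and $\|\mathbf J_{kl}\|\le C_\zeta\sqrt{K\ln K}$ for all $1\le l\le k<K$.

(b) Every $\mathbf V'$ with $\|\mathbf V'-\mathbf V\|\le R:=c_\zeta K^{-5/2}(\ln K)^{-3/2}$ satisfies $\|\mathbf h_k'-\mathbf h_k\|\le\zeta$ and $\|\mathbf b_k'-\mathbf b_k\|\le\zeta$ for all $k$.

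*Proof.* Stack the hidden layers into vectors $\mathbf z,\mathbf p$ and a diagonal matrix $\mathbf D$. Let $\mathbf A$ have the blocks $\mathbf V_2,\dots,\mathbf V_{K-1}$ just below its diagonal, and put
$$\mathbf G=(\mathbf I-\mathbf A\mathbf D)^{-1}\mathbf A.$$
Its $(k,l)$ block is $\mathbf V_k\mathbf J_{k-1,l}$ if $k>l$, and zero otherwise. Let $\Pi_k$ project onto layer $k$, and $\Pi_{\mathcal S}$ onto a set $\mathcal S$ of neurons.

*Step 1: Random estimates.* The events in this step concern norms of submatrices and absolute values of entries. By Lemma 2, we may use independent gates.

Fix a stacked unit vector $\mathbf u$, and let $\mathbf r=\mathbf G\mathbf u$. Then $\mathbf r_1=0$ and $\mathbf r_{k+1}=\mathbf V_{k+1}(\mathbf D_k\mathbf r_k+\mathbf u_k)$. For $k=K-1$, the same expression equals $\langle\mathbf p,\mathbf u\rangle$. With $L_0=0$ and $L_k=\|\mathbf D_k\mathbf r_k+\mathbf u_k\|^2$,
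$$L_k-L_{k-1}-\|\mathbf u_k\|^2=L_{k-1}(\|\boldsymbol\omega\|^2-1)+2\sqrt{L_{k-1}}\langle\boldsymbol\omega,\mathbf u_k\rangle .$$
Given the earlier layers, the entries of $\boldsymbol\omega$ are independent products of a fair gate and an $\mathcal N(0,2/m)$ variable. While $L_{k-1}\le3/2$, the right side is centered and has moment generating function at most $\exp(Ct^2/m)$ for $|t|\le cm$. The exponential maximal inequality for the stopped martingale, followed by a chi-square bound, gives
$$\max_k\Big|L_k-\sum_{l\le k}\|\mathbf u_l\|^2\Big|\le\tfrac12,\qquad\max_k\|\mathbf r_k\|\le2,$$
outside probability $CK\exp(-cm/K)$. The same martingale argument gives the bounds on $\mathbf h_k$ and $\mathbf b_k$ in (a).

For another fixed unit vector $\mathbf u'$, the sum $\sum_k\langle\mathbf u_k',\mathbf r_k\rangle$ has conditionally Gaussian increments. Their total variance before stopping is at most $3/m$. Thus, apart from the preceding exceptional event, $|\langle\mathbf u',\mathbf G\mathbf u\rangle|>t$ has probability at most $2\exp(-mt^2/6)$. The same is true of $\langle\mathbf p,\mathbf u\rangle$.

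Let $\varsigma$ be a small absolute multiple of $\zeta$, and set $\ell=\lfloor\varkappa m/(K\ln K)\rfloor$. We may assume $\ell\ge1$, since the lemma is otherwise trivial. For small enough $\varkappa=\varkappa(\varsigma)$,
$$K\le(9eKm/\ell)^\ell\le\exp(\varsigma^2m/K).$$
The middle term bounds the total size of $1/4$-nets for the unit spheres supported on all sets of $\ell$ neurons. Take a union bound with $t=5\varsigma/\sqrt K$. Outside probability $C\exp(-\varsigma^2m/K)$, all sets $\mathcal S,\mathcal S'$ of size at most $\ell$ satisfy
$$\|\Pi_k\mathbf G\Pi_{\mathcal S}\|\le C,\qquad\|\Pi_{\mathcal S'}\mathbf G\Pi_{\mathcal S}\|+\|\Pi_{\mathcal S}\mathbf p\|\le C\varsigma/\sqrt K .$$
These matrix bounds also hold for $\mathbf G^\top$, which has the law of $\mathbf G$ after the layers are reversed.

Splitting one layer into sets of size at most $\ell$ proves the bound on $\mathbf J_{kl}$. Splitting all layers gives $\|\Pi_k\mathbf G\|\le C_\zeta K\sqrt{\ln K}$. Now put $\ell^*=\lfloor\sqrt K\rfloor\ell$. Any $\mathcal S$ with $|\mathcal S|\le\ell^*$ splits into at most $\sqrt K$ such sets, so
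$$\begin{gathered}\|\Pi_k\mathbf G\Pi_{\mathcal S}\|\le CK^{1/4},\qquad\|\Pi_{\mathcal S}\mathbf G\|\le CK^{3/4},\\ \|\Pi_{\mathcal S}\mathbf G\Pi_{\mathcal S}\|\le\tfrac12,\qquad\|\Pi_{\mathcal S}\mathbf p\|\le C\varsigma K^{-1/4}.\end{gathered} \tag{8}$$
Again, every bound on $\mathbf G$ also holds for $\mathbf G^\top$.

Finally, the entries of $\sqrt{m/2}\,\mathbf z_k/\|\mathbf h_{k-1}\|$, over all $k$, are independent standard Gaussians. (Use fresh Gaussians if $\mathbf h_{k-1}=0$.) By a Chernoff bound, outside probability $\exp(-\ell^*/12)$, at most $\ell^*/2$ of them have modulus below $\ell^*/(4Km)$. Together with (a), this gives
$$\|\Pi_{\mathcal S}\mathbf z\|\ge\frac{(\ell^*/m)^{3/2}}{6K}\ge c_\zeta K^{-7/4}(\ln K)^{-3/2}\quad\text{if }|\mathcal S|=\ell^*. \tag{9}$$
On the event in (a), almost surely no entry of $\mathbf z$ vanishes, as Lemma 2 requires.

*Step 2: Forward pass.* With $\mathbf e_k=(\mathbf V_k'-\mathbf V_k)\mathbf h_{k-1}'$, equation (7) gives
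$$\mathbf z'-\mathbf z=(\mathbf I+\mathbf G\mathbf D)\mathbf e+\mathbf G(\mathbf D'-\mathbf D)\mathbf z'. \tag{10}$$
Suppose inductively that fewer than $\ell^*$ gates change before layer $k$, and that $\|\mathbf h_l'-\mathbf h_l\|\le\zeta$ for $l<k$. The first $k$ blocks of $\mathbf e$ then have total norm at most $3R$. Let $\mathcal S$ contain all changed gates before layer $k$, and as many changed gates of layer $k$ as the constraint $|\mathcal S|\le\ell^*$ allows.

At a changed gate, $|z|+|z'|=|z'-z|$. Since $\mathbf G$ is strictly block lower triangular, (8) and (10) yield
$$\|\Pi_{\mathcal S}(\mathbf z'-\mathbf z)\|\le CK^{3/4}R+\tfrac12\|\Pi_{\mathcal S}(\mathbf z'-\mathbf z)\|.$$
Thus $\|\Pi_{\mathcal S}\mathbf z\|$ and $\|\Pi_{\mathcal S}\mathbf z'\|$ are at most $CK^{3/4}R$. If the constant in $R$ is small, (9) forces $|\mathcal S|<\ell^*$. So $\mathcal S$ contains every changed gate through layer $k$. Applying (10) again,
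$$\|\mathbf h_k'-\mathbf h_k\|\le\|\mathbf z_k'-\mathbf z_k\|\le C_\zeta K\sqrt{\ln K}\,R+CKR\le\zeta .$$
This completes the induction.

*Step 3: Backward pass.* Let $\mathcal S$ be the set of all changed gates. Put $b=\max_k\|\mathbf b_k'\|$ and $\mathbf e_k^*=(\mathbf V_{k+1}'-\mathbf V_{k+1})^\top\mathbf b_{k+1}'$. Then $\|\mathbf e^*\|\le bR$, and
$$\mathbf p'-\mathbf p=(\mathbf I+\mathbf G^\top\mathbf D)\mathbf e^*+\mathbf G^\top(\mathbf D'-\mathbf D)\mathbf p'.$$
By (8), $\|\Pi_{\mathcal S}\mathbf p'\|\le C\varsigma K^{-1/4}+CK^{3/4}bR$. Since $\mathbf b'-\mathbf b=\mathbf D(\mathbf p'-\mathbf p)+(\mathbf D'-\mathbf D)\mathbf p'$,
$$\|\mathbf b_k'-\mathbf b_k\|\le C_\zeta K\sqrt{\ln K}\,bR+CK^{1/4}\|\Pi_{\mathcal S}\mathbf p'\|\le\frac\zeta2+\frac{\zeta b}{10}.$$
This implies $b\le2$, and then (b). ∎

Adaptive optimizers act entrywise, so we also need the distribution of the gradient's entries. Give each weight the mass $1/(Km^2)$. The total mass is at most one, and each square layer has mass $1/K$. Take the product of this space with $[0,1]$ to allow couplings. Denote its $L^2$ inner product and norm by $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$.

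Define the function $X_s(\mathbf W)=\sqrt m\,\nabla_{\mathbf W}a_s$ on this space. On layer $k\ge2$, its values are the entries of $m\,\mathbf b_k\mathbf h_{k-1}^\top$. On layer 1, they are those of $\sqrt m\,s\,\mathbf b_1$.

**Lemma 4.** Let $m\ge C_\zeta K^4$. Outside probability $C\exp(-c_\zeta m/K^4)$, Lemma 3 holds for both inputs, and there is a pair of functions $X^\circ=(X_+^\circ,X_-^\circ)$ such that
$$\|X_s(\mathbf W)-X_s^\circ\|_*\le C\zeta\quad\text{whenever }\|\mathbf W-\mathbf W^{(0)}\|\le R. \tag{11}$$
The pair vanishes on layer 1. On each square layer, its law is that of
$$\big(2\xi_s\,\mathbb I\{\gamma_s'\ge0\}\,\rho(\gamma_s)\big)_s,$$
where $\xi,\gamma',\gamma$ are independent Gaussian pairs whose correlations depend on the layer. On layer $K$, its law is that of $\sqrt{2m}\,(\rho(\gamma_s))_s$. In particular, $\|X_s^\circ\|_*\le1$.

At least $K/5$ square layers are *good*, meaning that $|\operatorname{corr}\xi|\le0.9$ or $\operatorname{corr}\gamma=-1$.

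*Proof.* We use angle recursions and Gaussian conditioning, as in the kernel analysis of [20]. Superscripts $\pm$ indicate the input. Put $\iota=\zeta/K$. Each layerwise estimate below fails with probability at most $C\exp(-c_\zeta m/(K^3\ln K))$, so a union bound gives the stated probability.

*Step 1: Angles.* Let $\theta_k$ be the angle between $\mathbf h_k^+$ and $\mathbf h_k^-$, and put $d_k=2\sin(\theta_k/2)$. Then $\theta_0=\pi$, $\theta_1=\pi/2$, and $\theta_k\le\pi/2$ for $k\ge1$. Given the first $k\ge1$ layers, set $\mathbf o^s=\rho(\mathbf V_{k+1}\mathbf h_k^s)/\|\mathbf h_k^s\|$. The arc-cosine formula [21] states that $\mathbb E\langle\mathbf o^+,\mathbf o^-\rangle=(\sin\theta_k+(\pi-\theta_k)\cos\theta_k)/\pi$. Hence
$$\mathbb E\|\mathbf o^+-\mathbf o^-\|^2=d_k^2-\tfrac2\pi(\sin\theta_k-\theta_k\cos\theta_k)\ge d_k^2(1-0.3d_k).$$
Here we used $\sin\theta-\theta\cos\theta\le\theta^3/3$ and $d_k\ge0.9\theta_k$.

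By Bernstein's inequality, the quantities $\|\mathbf o^s\|^2$, $\|\mathbf o^+\|^2-\|\mathbf o^-\|^2$, and $\|\mathbf o^+-\mathbf o^-\|^2$ lie within $\iota$, $\iota d_k$, and $\iota d_k^2$ of their means, respectively. Thus $\|\mathbf h_k^s\|=1+O(\zeta)$ for all $k$, and
$$d_{k+1}^2=\frac{\|\mathbf o^+-\mathbf o^-\|^2-(\|\mathbf o^+\|-\|\mathbf o^-\|)^2}{\|\mathbf o^+\|\|\mathbf o^-\|}\ge d_k^2(1-0.3d_k-3\iota).$$
For $\zeta\le0.1$, the right side increases with $d_k\in[0,\sqrt2]$. Since $k^{-2}(1-0.6/k)\ge(k+1)^{-2}$, induction gives $\theta_k\ge d_k\ge1/k$.

*Step 2: Backward vectors.* For $1\le k\le K-2$, let $\mathbf Q_k$ project onto the span of $\mathbf h_k^\pm$. Put
$$\tilde{\mathbf V}_{k+1}=\mathbf V_{k+1}(\mathbf I-\mathbf Q_k)+\mathbf V_{k+1}^\circ\mathbf Q_k,$$
where $\mathbf V^\circ$ is an independent copy of $\mathbf V$. Put $\tilde{\mathbf V}_K=\mathbf V_K$. These matrices have independent $\mathcal N(0,2/m)$ entries and are independent of the hidden forward passes. Moreover, $\mathbf b_{k+1}^s$ is determined by those passes and by the $\tilde{\mathbf V}_l$ with $l>k+1$.

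Let $\tilde{\mathbf p}_k^s=\tilde{\mathbf V}_{k+1}^\top\mathbf b_{k+1}^s$. It equals $\mathbf p_k^s$ if $k=K-1$. Otherwise,
$$\mathbf p_k^s-\tilde{\mathbf p}_k^s=\mathbf Q_k(\mathbf J_{K-1,k}^s)^\top\mathbf V_K^\top-\mathbf Q_k\tilde{\mathbf p}_k^s .$$
Each term is conditionally a Gaussian vector in at most two dimensions. For the first, condition on all hidden weights. For the second, condition on the variables that determine $\mathbf b_{k+1}^s$. By Lemma 3(a), their variances are at most $C_\zeta K\ln K/m$. So $\|\mathbf p_k^s-\tilde{\mathbf p}_k^s\|\le\iota$.

Bernstein's inequality also gives $\frac2m\operatorname{tr}\mathbf D_k^s=1+O(\iota)$ and $\frac2m\operatorname{tr}(\mathbf D_k^+\mathbf D_k^-)=1-\theta_{k-1}/\pi+O(\iota)$. Applied conditionally to the entries of $\tilde{\mathbf p}_k^\pm$, it yields
$$\langle\mathbf b_k^s,\mathbf b_k^{s'}\rangle=\tfrac2m\operatorname{tr}(\mathbf D_k^s\mathbf D_k^{s'})\,\langle\mathbf b_{k+1}^s,\mathbf b_{k+1}^{s'}\rangle+O(\iota).$$
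Therefore $\|\mathbf b_k^s\|=1+O(\zeta)$, and the cosine between $\mathbf b_{k+1}^+$ and $\mathbf b_{k+1}^-$ is
$$\kappa_k=\prod_{l=k}^{K-2}(1-\theta_l/\pi)+O(\zeta).$$
If $K\ge4$ and $2\le k\le K/2$, the product is at most $(3/2)^{-1/\pi}<0.88$. There are at least $K/5$ such layers. If $K=3$, layer 2 will be good because $\theta_0=\pi$.

*Step 3: Coupling.* Consider the $m$ rows
$$\sqrt{m/2}\,\big((\mathbf z_k^s)_i/\|\mathbf h_{k-1}^s\|,\ (\tilde{\mathbf p}_k^s)_i/\|\mathbf b_{k+1}^s\|\big)_s,\qquad i=1,\dots,m.$$
By the successive conditionings above, they are the images of $m$ independent $\mathcal N(0,\mathbf I_4)$ vectors under one random linear map of norm at most $\sqrt2$. This map sends $\mathcal N(0,\mathbf I_4)$ to two independent Gaussian pairs, with correlations $\cos\theta_{k-1}$ and $\kappa_k$.

The quadratic Wasserstein distance between the empirical law of the $m$ vectors and $\mathcal N(0,\mathbf I_4)$ is an $m^{-1/2}$-Lipschitz function of them, and its mean tends to zero. By Gaussian concentration, it is at most $\zeta^6$. Under the resulting coupling, a normalized pre-activation and its Gaussian partner have different signs with probability $O(\zeta^4)$. To see this, separate the cases where the partner's modulus is below and above $\zeta^4$.

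For a uniform index $i$, Hölder's inequality now puts $\sqrt{m/2}\,(\mathbf b_k^s)_i$ within $O(\zeta)$ of $\xi_s\mathbb I\{\gamma_s'\ge0\}$ in $L^2$. Likewise, $\sqrt{m/2}\,(\mathbf h_{k-1}^s)_i$ is within $O(\zeta)$ of $\rho(\gamma_s)$. Here $\operatorname{corr}\xi=\kappa_k$ and $\operatorname{corr}\gamma=\cos\theta_{k-2}$.

The row and column of a uniform weight are independent, so we may multiply independent copies of these couplings. Layer $K$ needs only the column coupling, and layer 1 has norm $O(m^{-1/2})$. This proves (11) at $\mathbf W^{(0)}$. Lemma 3(b) extends it to the ball. ∎

## Appendix B: The Four Optimizers

The population loss is $1-\Psi(\mathbf a)$, where
$$\Psi(\mathbf a)=\Psi_+(a_+)+\Psi_-(a_-),\qquad\Psi_s(u)=\mathbb E\,\psi(y\rho(sx)u).$$
The function $\Psi$ is Lipschitz. Its gradient is continuous and equals $\mathbb E\varphi_{\mathbf a}$, where
$$\varphi_{\mathbf a}(x,y)=\big(y\rho(sx)\,\psi'(y\rho(sx)a_s)\big)_s,\qquad\|\varphi_{\mathbf a}\|\le|x|.$$

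**Lemma 5.** There are $\lambda_\zeta\in(0,\zeta]$ and $c_\zeta>0$ with the following property. Assume (3) and, in the adaptive case, (4), with $c_\zeta$ in place of $c$. Cut the iterations into *windows* of length $n=\lfloor\lambda_\zeta/\eta\rfloor$, extending training to complete the last one. Put $\lambda=\eta n$. Outside probability
$$C\exp(-c_\zeta m/K^4)+C_\zeta\Lambda\exp(-c_\zeta\min\{N,B/\eta\}),$$
the following hold for either $\psi$.

(a) All iterates lie in the ball of Lemma 4, and $\mathbf a$ travels a distance at most $C\lambda$ in each window.

(b) In each window after the first, $\Psi$ increases by at least $\lambda(c\|\nabla\Psi(\mathbf a)\|^2-C\zeta)$, where $\mathbf a$ is the value at the start of the window.

The constants $c,C$ in (a) and (b) do not depend on $\zeta$.

*Proof.* Write $\operatorname{av}$ for the average over the iterations of a window, and $\|F\|_{\rm w}^2=\operatorname{av}\|F_t\|_*^2$. Once $\lambda_\zeta$ is fixed, a small $c_\zeta$ makes $n/T_0$ and $m/K^4$ as large as needed. We may also assume that $N$ is large, since the probability bound is otherwise trivial. We work on the event of Lemma 4.

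*Step 1: The data.* Extend $\varphi_{\mathbf a}$ to $\mathbf a\in[-\infty,\infty]^2$ by taking limits. Since $x$ has a density, $\varphi_{\mathbf a'}\to\varphi_{\mathbf a}$ almost surely as $\mathbf a'\to\mathbf a$. Dominated convergence, truncation, and compactness give a finite open cover $(\mathcal O_l)$ and bounded functions $\varphi^{(l)}$ such that
$$\|\varphi^{(l)}\|\le|x|,\qquad\mathbb E\Delta_l^2\le\zeta^2,\qquad\Delta_l:=\sup_{\mathbf a\in\mathcal O_l}\|\varphi_{\mathbf a}-\varphi^{(l)}\|.$$
By the Lebesgue number lemma, every Euclidean ball of some radius $r_\zeta>0$ lies in one $\mathcal O_l$.

Fix $l$ and a window starting at $t_0$. Let $\hat{\mathbf q}_t$ be the mean of $\varphi^{(l)}$ over mini-batch $t$. Define
$$\mathbf q=\mathbb E\hat{\mathbf q}_t,\qquad\mathbf S=\mathbb E\,\hat{\mathbf q}_t\hat{\mathbf q}_t^\top,\qquad\mathbf S_t=(1-\beta_2)\sum_{i=t_0}^t\beta_2^{t-i}\hat{\mathbf q}_i\hat{\mathbf q}_i^\top .$$
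Then $0\preceq\mathbf S-\mathbf q\mathbf q^\top\preceq(C/B)\mathbf I$, and $\|\nabla\Psi-\mathbf q\|\le\zeta$ on $\mathcal O_l$. We claim that, outside probability $C\exp(-c_\zeta\min\{N,nB\})$:

1. The averages of $x^2$ and $\Delta_l^2$ over the data used in the window are at most $C$ and $2\zeta^2$, respectively.
2. $\|\operatorname{av}\hat{\mathbf q}_t-\mathbf q\|\le\zeta$ and $\|\operatorname{av}\hat{\mathbf q}_t\hat{\mathbf q}_t^\top-\mathbf S\|\le\zeta^2$.
3. For the adaptive optimizers, $\operatorname{av}\|\mathbf S_t-\mathbf S\|\le\zeta^2$.

To prove this, condition on the mini-batch indices. Give consecutive iterations nondecreasing weights $\omega_t\ge0$ of total at most one, shared equally within each mini-batch. Each datum then receives weight at most $2\max_t\omega_t/B+1/N$. Indeed, outside the last two epochs, the weight of an iteration is at most the average weight in the next epoch. The same expression bounds the sum of the squared weights of the data.

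With $\omega_t=1/n$, Bernstein's inequality gives claim 1 and McDiarmid's inequality gives claim 2. With geometric weights, the Efron–Stein inequality and $\mathbb E\mathbf S_t=(1-\beta_2^{t-t_0+1})\mathbf S$ give
$$\mathbb E\operatorname{av}\|\mathbf S_t-\mathbf S\|\le C_\zeta\Big(\sqrt{\tfrac{1-\beta_2}B+\tfrac1N}+\tfrac1{n(1-\beta_2)}\Big)\le\frac{\zeta^2}2 .$$
Changing one datum changes this window average by at most $C_\zeta/(nB)$ for each use of the datum. McDiarmid's inequality thus gives claim 3.

Take a union bound over all $l$ and the at most $C_\zeta\Lambda$ windows. The rest of the proof is deterministic.

*Step 2: Speed.* From here through Appendix D, multiply $g_t$ and $M_t$ by $-\sqrt m$, and $v_t$ by $m$. All four updates become
$$\mathbf W^{(t+1)}-\mathbf W^{(t)}=\frac{\eta\,U_t}{Km^{3/2}},\qquad U_t=\frac{(1+\bar\epsilon)\hat M_t}{\sqrt{\hat v_t}+\bar\epsilon}, \tag{12}$$
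where $U_t=M_t$ if $\bar\epsilon=\infty$. Now $g_t$ is the mini-batch mean of $\varphi_{\mathbf a^{(t)}}\cdot X(\mathbf W^{(t)})$. While the iterates remain in the ball, claim 1 gives $\|g\|_{\rm w}\le C$. In particular, $\|g_t\|_*^2\le Cn$.

We use the following fact about geometric averages. If $\beta^n\le1/2$ and a nonnegative sequence $F_t$ has sum at most $L$ over each window, then
$$(1-\beta)\sum_{i\le t}\beta^{t-i}F_i\ \text{ has sum at most }3L\text{ over each window.} \tag{13}$$

For the adaptive optimizers, put $\tilde g_t=|g_t|/\sqrt{v_t+\bar\epsilon^2}$. Otherwise put $\tilde g_t=0$. Since $\beta_1\le\beta_2$ in the adaptive case,
$$|U_t|\le C\sum_{i\le t}\beta_1^{(t-i)/2}(|g_i|+\tilde g_i).$$
We bound $\tilde g$ by a logarithmic telescoping sum, as in [14]. The inequality $1-u\le-\ln u$ gives
$$\tilde g_t^2\le1+\frac{\beta_2}{1-\beta_2}\ln\frac{v_t+\bar\epsilon^2}{v_{t-1}+\bar\epsilon^2}.$$
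Summing over the window and applying Jensen's inequality over the weights,
$$\|\tilde g\|_{\rm w}^2\le1+\frac{\ln(1+Cn/\bar\epsilon^2)}{n(1-\beta_2)}\le2 .$$
By (13), $\|U\|_{\rm w}\le C$. The corresponding bounds on sums also hold for an initial part of a window.

One step has length $\eta\|U_t\|_*/\sqrt{Km}$. The path up to a first exit from the ball would therefore have length at most $C\Lambda/\sqrt{Km}$. By (3), this is less than $R$, so there is no exit.

Along a segment in weight space, $a_s$ is continuous and piecewise polynomial, and back-propagation gives its derivative except at finitely many points. Thus (11) and (12) show that $\mathbf a$ travels at most $C\lambda$ per window, which proves (a). Its increment over a window is
$$\Delta a_s=\lambda\big(\langle X_s^\circ,\operatorname{av}U\rangle_*+O(\zeta)\big). \tag{14}$$
Choose $\lambda_\zeta$ so that $C\lambda_\zeta<r_\zeta$. Each window then stays in a ball inside one $\mathcal O_l$, and we use that $l$ for the window.

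*Step 3: The mean update.* Put $g_t^\circ=\hat{\mathbf q}_t\cdot X^\circ$. Then $\|g_t^\circ\|_*\le C_\zeta$. By (11) and claim 1, $\|g-g^\circ\|_{\rm w}\le C\zeta$ in every window. Fix a window after the first, and define
$$Z=\mathbf q\cdot X^\circ,\qquad d=(X^{\circ\top}\mathbf SX^\circ)^{1/2},\qquad\chi=\frac{(1+\bar\epsilon)Z}{d+\bar\epsilon},$$
with $\chi=Z$ if $\bar\epsilon=\infty$. Pointwise,
$$|Z|\le d\le|Z|+C\|X^\circ\|/\sqrt B,\qquad|\chi|\le1+|Z|.$$

Three modifications of $\hat M$ and, in the adaptive case, of $\sqrt{\hat v}$ each cost $O(\zeta)$ in $\|\cdot\|_{\rm w}$.

- Dropping the bias corrections costs $O(\zeta)$, because $t\ge n$.
- Replacing $g$ by $g^\circ$ costs $O(\zeta)$, by (13) and the triangle inequality in weighted $\ell^2$.
- Dropping the terms $g_i^\circ$ from earlier windows costs at most $C_\zeta\sqrt{T_0/n}\le\zeta$.

The modified second moment is $X^{\circ\top}\mathbf S_tX^\circ$. The window average of the modified first moment is within $C_\zeta/n$ of $\operatorname{av}g^\circ$. Claims 2 and 3, together with $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, therefore give
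$$\|\operatorname{av}\hat M-Z\|_*\le C\zeta,\qquad\|\hat M\|_{\rm w}\le C(\|\mathbf q\|+B^{-1/2}+\zeta), \tag{15}$$
and, in the adaptive case, $\|\sqrt{\hat v}-d\|_{\rm w}\le C\zeta$.

By (12),
$$Z(U_t-\chi)=\chi(\hat M_t-Z)+\frac Z{d+\bar\epsilon}\,U_t\,(d-\sqrt{\hat v_t}),$$
where the last term is absent if $\bar\epsilon=\infty$. Average over the window and apply the Cauchy–Schwarz inequality to obtain
$$\|Z(\operatorname{av}U-\chi)\|_{L^1}\le C\zeta. \tag{16}$$
If $B\ge\zeta^{-2}$, then $\|d-|Z|\|_*\le C\zeta$. In that case the same argument proves (16) with $d$ replaced by $|Z|$ in the definition of $\chi$.

Finally, $Z\chi\ge Z^2/(1+d)$ pointwise. On a good layer, $\mathbb E(X_s^\circ)^2=1$ and $|\mathbb EX_+^\circ X_-^\circ|\le0.9$. So $\mathbb EZ^2\ge0.1\|\mathbf q\|^2$ there, and
$$\mathbb E\frac{Z^2}{1+d}\ge\frac{(\mathbb EZ^2)^2}{\mathbb E[Z^2(1+d)]}\ge c\|\mathbf q\|^2 .$$
The good layers have total mass at least $1/5$. Hence (14) and (16) give $\mathbf q\cdot\Delta\mathbf a\ge\lambda(c\|\mathbf q\|^2-C\zeta)$. Since $\|\nabla\Psi-\mathbf q\|\le\zeta$ on $\mathcal O_l$, (b) follows. ∎

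## Appendix C: Proof of Theorem 1

Here each $\Psi_s$ is concave, with $\Psi_s(0)=0$ and $\Psi_s'(0)=\mu_s\ne0$. Both labels have positive probability on each half-line, so $\Psi_s(u)\to-\infty$ as $|u|\to\infty$. Put
$$\Psi^*=\max\Psi,\qquad\Gamma=\min_s\max_u\Psi_s(u)>0 .$$
If $\Psi(\mathbf a)>\Psi^*-\Gamma$, then both $\Psi_s(a_s)$ are positive. By concavity,
$$\mu_sa_s\ge\Psi_s(a_s)>0\quad\text{for both }s. \tag{17}$$

The set $\{\Psi\ge\Psi^*-\Gamma/2\}$ lies within some distance $r$ of a maximizer. Concavity along segments to that maximizer gives $\|\nabla\Psi\|\ge\Gamma/(2r)$ on $\{\Psi\le\Psi^*-\Gamma/2\}$.

Apply Lemma 5 with $\zeta$ small in terms of $\Gamma$ and $r$. Within any window, $\Psi$ then varies by at most $\Gamma/8$. Any window after the first that starts at or below $\Psi^*-\Gamma/2$ raises $\Psi$ by at least $c\lambda$.

Since $\Psi(\mathbf a^{(0)})\ge-C\|\mathbf a^{(0)}\|$, some window after the first starts above $\Psi^*-\Gamma/2$ within a budget of $C(1+\|\mathbf a^{(0)}\|)$. By induction, every later window starts above $\Psi^*-5\Gamma/8$. So every later iterate lies above $\Psi^*-3\Gamma/4$ and satisfies (17).

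Given the hidden layers, $a_s^{(0)}\sim\mathcal N(0,2\|\mathbf h_{K-1}^s\|^2)$. Therefore
$$\mathbb P\big(\|\mathbf a^{(0)}\|>u,\ \max_s\|\mathbf h_{K-1}^s\|^2\le3/2\big)\le4\exp(-u^2/12). \tag{18}$$
Take $u=c\Lambda$. Bounded values of $\Lambda$ are covered by enlarging $C$ in the theorem. By (3), the term $\exp(-cm/K^4)$ in Lemma 5 is at most $\exp(-c\Lambda^2)$. This proves the claim about the signs, and (5) follows from (2). The bound on the penultimate layer follows from Lemmas 3 and 5(a). ∎

## Appendix D: Proof of Theorem 2

Put $u_s=sa_s$, and let $p(x,y)$ be the joint density of the training pair. Then $\Psi=\phi(u_+)+\phi(u_-)$, where
$$\phi(u)=\int_0^\infty\tanh(xu)\,\big(p(x,1)-p(x,-1)\big)\,dx .$$
Since $A>0$, we have $p(x,1)>p(x,-1)$ for $x>0$. Thus $\phi$ is odd and bounded, and $\phi'>0$.

Work on the event of Lemma 5, with $B\ge\zeta^{-2}$ in the adaptive case. Then (16) holds with $\chi=\chi(Z)$, where $\chi(u)=(1+\bar\epsilon)u/(|u|+\bar\epsilon)$, or $\chi(u)=u$ if $\bar\epsilon=\infty$. This function is odd and increasing, and $\chi(u)\ge\min(u,1)$ for $u\ge0$.

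*Step 1: The sum $u_++u_-$ increases.* We claim that there is $c_0>0$ with the following property. For every $r$, if $\zeta$ is small enough, each window after the first that starts in $\{\|\mathbf a\|\le r\}$ satisfies
$$\Delta(u_++u_-)\ge\max\{c_0\|\Delta\mathbf a\|,\ c_r\lambda\}. \tag{19}$$

For such a window, $(sq_s)_s$ lies in a compact subset of $(0,\infty)^2$ determined by $r$. Put $Y_s=sX_s^\circ$ and $Y=Y_++Y_-$. Then $Z=|q_+|Y_++|q_-|Y_-$.

On each layer, $(Y_+,Y_-)$ is exchangeable. Exchanging the two turns $Z$ into a variable $Z'$ with $Z+Z'=(|q_+|+|q_-|)Y$. Hence $Y(\chi(Z)+\chi(Z'))\ge0$, and the set $\{Y_+Y_-<0\}$ contributes a nonnegative amount to $\langle Y,\chi(Z)\rangle_*$.

On its complement, the integrand is $|Y|\chi(|Z|)$. Choose $s$ to maximize $|q_s|$. On a good layer, the event $\{Y_+Y_-\ge0,\ |Y_s|\ge\sqrt2\}$ has probability at least $c$, and $|Z|\ge\|\mathbf q\|$ on it. Therefore
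$$\langle Y,\chi(Z)\rangle_*\ge c\,\chi(\|\mathbf q\|). \tag{20}$$

Next, by (16) and the Cauchy–Schwarz inequality,
$$|\langle Y,\operatorname{av}U-\chi(Z)\rangle_*|\le C\sqrt\zeta+C\big\|Y\,\mathbb I\{|Z|<\sqrt\zeta\,|Y|\}\big\|_* . \tag{21}$$
We show that the last term tends to zero with $\zeta$, uniformly for fixed $r$. For each law in Lemma 4, $Z=0$ implies $Y=0$ almost surely. This is clear if one of $Y_\pm$ vanishes. If neither vanishes, their ratio has no atoms unless $|Y_+|=|Y_-|$ there, and in that case $Z=0$ forces $Y_+=-Y_-$.

Now take any sequence with $\zeta\to0$, and pass to a subsequence along which $\mathbf q$ and the correlations converge. Realize the Gaussian pairs as continuous linear images of fixed Gaussian vectors. Then $Y^2\mathbb I\{|Z|<\sqrt\zeta|Y|\}\to0$ almost surely, and dominated convergence applies. On layer $K$, first remove the factor $\sqrt m$, whose square is offset by the mass $1/(Km)$ of that layer. Summing over layers proves the uniform convergence.

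By (14), (20), and (21), $\Delta(u_++u_-)\ge c\lambda\chi(\|\mathbf q\|)$ for small $\zeta$. It remains to bound $\|\Delta\mathbf a\|$. Take $\zeta\le\|\mathbf q\|$. If $\bar\epsilon=\infty$, (15) gives $\|\operatorname{av}U\|_*\le C\|\mathbf q\|$. In the adaptive case, (12), (15), and $\|U\|_{\rm w}\le C$ give
$$\|\operatorname{av}U\|_*\le C\min\{1,(1+1/\bar\epsilon)\|\mathbf q\|\}\le C\chi(\|\mathbf q\|).$$
In both cases $\|\Delta\mathbf a\|\le C\lambda\chi(\|\mathbf q\|)$, with $C$ independent of $r$. This proves (19).

*Step 2: Both outputs get the right sign.* By (18) and Lemma 5(a), there is $r_1=r_1(\delta)$ such that $\|\mathbf a\|\le r_1$ after the first window, outside an additional event of probability $\delta/2$. Set $r=r_1+(2r_1+2)/c_0$.

By (19), the window endpoints stay in $\{\|\mathbf a\|\le r\}$ up to and including the first one with $u_++u_-\ge1$. That endpoint is reached within a budget $C_\delta$. Since $\phi$ is odd and strictly increasing, compactness gives $\Psi\ge\Psi_0$ there, for some $\Psi_0\in(0,\phi(\infty)]$ determined by $r$.

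On the set $\{\Psi_0\le\Psi\le\frac32\phi(\infty)\}$,
$$\Psi_0-\phi(\infty)\le\phi\big(\min_su_s\big)\le\tfrac34\phi(\infty).$$
So $\min_su_s$ is bounded on this set, and $\|\nabla\Psi\|$ is bounded below. Now fix $\zeta$ small enough. By Lemma 5(b), $\Psi$ passes $\frac32\phi(\infty)$ within a further budget $C_\delta$. As in Appendix C, it then stays above $\phi(\infty)$. This forces $u_+>0$ and $u_->0$.

Finally, a small constant in (3) makes the first failure term in Lemma 5 at most $\delta/2$. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* As in the arguments for linear networks in [17], [18], we trap the iterates in a region of exponentially small gradients. We must also keep the gates and the output signs fixed. Consider He initialization first, in the notation of (7).

Fix an input and $\varrho\ge1$. Let $k^\dagger$ be the first hidden layer with $\mathbf h_k=0$, or $K$ if there is none. Put $\mathbf z_K=f$. Outside probability $CK^2m^{3/2}/\varrho$, the following hold.

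1. For $k\le k^\dagger$, every entry of $\mathbf z_k$ has modulus at least $\|\mathbf h_{k-1}\|/\varrho$.
2. For $1\le l\le k<k^\dagger$, we have $\|\mathbf J_{kl}\|\,\|\mathbf h_l\|\le\varrho\|\mathbf h_k\|$.
3. $\|\mathbf V_k\|\le\varrho$ for all $k$, and $\|\mathbf h_{K-1}\|\le\varrho\,\vartheta^{K-1}$.

Item 1 follows from the bound on a Gaussian density. For item 2, apply Lemma 2 to the first $k$ layers. With independent gates, $\mathbf J_{kl}$ is independent of $\mathbf h_l$ and invariant in law under right rotations. Its top right singular vector can therefore be taken uniform on the sphere. The inner product of this vector with a fixed unit vector has modulus below $1/\varrho$ with probability at most $\sqrt m/\varrho$. Since $\mathbf h_k=\mathbf J_{kl}\mathbf h_l$, item 2 follows.

Item 3 follows from Markov's inequality. Indeed, $\mathbb E\|\mathbf V_k\|\le\sqrt{2m}$. Also, conditioning on the number $L\sim\mathrm{Bin}(m,1/2)$ of open gates shows that each layer multiplies the expected norm by at most
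$$\mathbb E\sqrt{2L/m}\le1-\frac1{8m}\le\vartheta .$$
Here we used $\sqrt{1+u}+\sqrt{1-u}\le2-u^2/4$ for $|u|\le1$.

Let $r=1/(5K\varrho^4)$ and $\|\mathbf V'-\mathbf V\|\le r$. We argue by induction over the layers. Suppose that $k<k^\dagger$, that the gates through layer $k$ are unchanged, and that $\|\mathbf h_l'\|\le2\|\mathbf h_l\|$ for $l<k$. Then
$$\mathbf h_k'-\mathbf h_k=\sum_{l=1}^k\mathbf J_{kl}\mathbf D_l(\mathbf V_l'-\mathbf V_l)\mathbf h_{l-1}'.$$
Item 1 gives $\|\mathbf h_{l-1}\|\le\varrho\|\mathbf h_l\|$. By item 2, the sum has norm at most $2K\varrho^2r\|\mathbf h_k\|\le\|\mathbf h_k\|$. Consequently,
$$\|\mathbf z_{k+1}'-\mathbf z_{k+1}\|\le(2K\varrho^3+2)\,r\,\|\mathbf h_k\|<\|\mathbf h_k\|/\varrho .$$
By item 1, no sign changes in layer $k+1$. This completes the induction, and shows that $\operatorname{sgn}f$ is constant on the ball.

If $k^\dagger<K$, the output and the back-propagated gradient vanish on the ball. Otherwise, $f$ is linear in each $\mathbf V_k$ on the ball, and $|f|\le4\varrho^2\vartheta^{K-1}$ there. In both cases, on the ball of radius $r/2$,
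$$\|\nabla_{\mathbf W}a_s\|\le C\sqrt{Km}\,\varrho^2\vartheta^K/r .$$

In the units of Definition 2, each step has length at most $\eta(1+1/\bar\epsilon)\|\hat M_t\|/(Km)$. Until the smaller ball is left, $\|g_t\|$ is at most the displayed bound times the mini-batch mean of $|x|$. By Markov's inequality, an exit by time $T$ has probability at most
$$CK^2\varrho^{10}(1+1/\bar\epsilon)\Lambda\vartheta^K .$$

Take $\varrho=[(1+1/\bar\epsilon)\Lambda\vartheta^K]^{-1/11}$. If this is below one, the theorem is trivial. Otherwise, outside probability $CK^2m^{3/2}/\varrho$, both output signs keep their initial values, and so does $P_e$. Initially $\mathbb EP_e\ge1/2$, because $\mathbf W_K$ and $-\mathbf W_K$ have the same law.

For LeCun initialization, multiply every $\mathbf V_k$ by $\sqrt2$. Distances change by a constant factor, and the gradient bound gains the factor $2^{-K/2}$. The same proof applies. ∎

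*Proof of Theorem 4.* The first bound uses a dead initialization, as in [15], [16]. With probability $1-2^{1-m}\ge1/2$, the vectors $\mathbf h_1^+$ and $\mathbf h_1^-$ are nonzero, and they are always orthogonal. All $2m$ entries of $\mathbf z_2^\pm$ are then negative with conditional probability $4^{-m}$. In that case all gradients vanish forever and $P_e=1$. Since $P^*<1/2$ and $P_e\ge P^*$ always, the expected excess error is at least $4^{-m-1}$.

The second bound is Le Cam's two-point argument. Let $\mathcal A$ be the event that $a_+>0>a_-$ after training. Off $\mathcal A$, (2) and symmetry give $P_e\ge1/2$.

Let $\mathbb P'$ describe training with all labels reversed. Reversing the labels and the initial $\mathbf W_K$ reverses $\Phi^{(t)}$ at every iteration, for each optimizer. Hence $\mathbb P'(\mathcal A)\le\mathbb P(\mathcal A^c)$. For one sample, the minimum of the two joint densities integrates to $2P^*$. For $N$ samples, it therefore integrates to at least $(2P^*)^N$. Thus
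$$2\,\mathbb P(\mathcal A^c)\ge\mathbb P(\mathcal A^c)+\mathbb P'(\mathcal A)\ge(2P^*)^N,$$
which gives the second bound. ∎
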